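# GCN meets the Birthday Paradox: The Optimal Rate of Lazy Sampling on a Finite Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy sampling trains a Graph Convolutional Network (GCN) by reusing a small number of sampled mini-batches. The main theorem for LazyGCN asserts convergence at a fixed fan-out, at a rate independent of the graph size. We show that no method using this sampler has such a guarantee, and we determine the rate that is attainable. Our algorithm, PoolGCN, merges the neighbor samples of nodes that are drawn repeatedly and debiases their aggregates. Its rate is minimax optimal, up to a constant factor, jointly in the graph size $N$, the number $n$ of sampled nodes, the fan-out and the output width, over a wide range of these parameters. At constant fan-out and width, the optimal squared gradient norm is $\Theta(N/(n\log N))$ for $N\log N\lesssim n\lesssim N^{1.9}$, improving on $O((N/n)^{2/3})$. Any fixed accuracy can be reached with $n=N^{1-\Omega(1)}$.

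## 1 Introduction

A GCN predicts the label of a node from an average over its neighbors. On large graphs this average is sampled, and preparing the samples often costs more than training on them. Ramezani et al. [1] therefore proposed LazyGCN. It runs $K$ sampling rounds, each with $S$ nodes and $m$ neighbors per node (their $\widetilde D$), and recycles each round for many steps. Their Theorem 2 asserts that the squared gradient norm is $O(T^{-1/2})$ after $T$ steps, for fixed $m$. This statement is false, because sampled gradients are biased (Remark 1).

Other work handles the bias in three ways.

- Biased gradient methods [2, 3] keep a residual error, of order $1/m$ in our setting.
- Multilevel estimators [4, 5] remove it by letting the fan-out grow with the accuracy. Extrapolation [6] also needs a growing fan-out, as well as higher derivatives.
- Methods that store historical embeddings keep the fan-out fixed. Some need passes over full neighborhoods [2, 7]. Among those that do not [8, 9], the best rate we know is that of MSVR [9]. With $n=KS$ and constant $m$, it is $O((N/n)^{2/3})$.

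The analysis of data echoing in [10] covers reuse for convex losses with unbiased gradients. This leaves a basic question open: *with this sampler and unlimited recycling, how small can the gradient be made?*

We answer it with a new algorithm (Theorem 2) and a matching lower bound (Theorem 1). Table 1 lists some consequences.

Table 1: Bounds on $\mathbb E\|\nabla F\|^2$ at constant fan-out and width, for large $N$.

| Sampled nodes $n$ | Earlier bound [3, 9] | This paper |
|---|---|---|
| $N^{1-\gamma}$, with $\gamma\in(0,1)$ fixed | $O(1)$ | $\Theta(\gamma^2)$ |
| $N$ | $O(1)$ | $\Theta\big((\log\log N/\log N)^2\big)$ |
| $N\log N\le n\le N^{1.9}/m$ | $O((N/n)^{2/3})$ | $\Theta\big(N/(n\log N)\big)$ |
| $N^2\log^2N\le n\le N^4$ | $O((N/n)^{2/3})$ | $O(n^{-1/2})$ |

Several ideas come from earlier work. The closest statistical results concern a population of $n$ coins, each tossed $m$ times, where the optimal Wasserstein error is of order $1/m+1/\sqrt{m\log n}$ [11, 12]. Unequal replication is studied in [13]. Logarithmic gains from polynomial approximation, and lower bounds by moment matching, are familiar from functional estimation [14]. Multiple collisions govern sample complexity in [15, 16].

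Our debiasing step is inspired by quantum mean estimation. It borrows the Cayley transform of [17], the Fourier read-out of [18] and the transducer viewpoint of [19], and it uses Babenko's summation method [20]. The optimization loop combines SPIDER [21] with multilevel estimation, as in [5].

**Organization.** Section 2 fixes the model, Section 3 describes PoolGCN, and Section 4 states the guarantees. Section 5 concludes. The proofs are in the appendix.

## 2 Background

**Full-batch training.** Consider an undirected graph on a set $\mathcal V$ of $N$ nodes, none of them isolated. We study the objective analyzed in [1],

$$F(\theta)=\frac1N\sum_{i\in\mathcal V}f_i(\bar g_i(\theta)),\qquad \bar g_i(\theta)=\frac1{|\mathcal N(i)|}\sum_{j\in\mathcal N(i)}g_j(\theta)\in\mathbb R^C .$$

The degrees and the dimension of $\theta$ are arbitrary.

**Sampling-based training.** A *record* consists of a uniform root $i\in\mathcal V$ and $m$ independent uniform draws from $\mathcal N(i)$. The $K$ sampling rounds deliver $n=KS$ independent records. Independent sampling is also what the concentration arguments of [1] use.

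A *lazy method* is any randomized map from these records to an output $\tilde\theta$. It may know all the functions $f_i,g_i$ and use unlimited memory and computation, but it learns about the edges only through the records. LazyGCN with nodewise sampling is a lazy method under every recycling schedule.

Logarithms are natural, $n,N\ge3$, and $\lesssim$ hides absolute constants only.

## 3 Proposed algorithm

PoolGCN has three components: pooling across rounds, debiased aggregation, and variance reduction across fan-outs.

---

**Algorithm 1** PoolGCN training algorithm

**Input:** initial point $\theta_1$, top fan-out $q=4^h\ge4$, batch size $B$. Set $T=qB$ and $\eta=1/(5L_F)$, with $L_F$ as in Section 4.

1. Run the $K$ sampling rounds. Append the neighbors in each record to the *pool* of its root.
2. Rank all nodes by decreasing number of visits as a root, breaking ties uniformly at random.
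3. For $t=1,\dots,T$:
   - For each $s\in\{0,\dots,h\}$ such that $2^s$ divides $t-1$, let $v_{s,t}$ be the mean of $H_s(\theta_t)$ over $5^sB$ new requests.
   - For each other $s$, let $v_{s,t}$ be $v_{s,t-1}$ plus the mean of $H_s(\theta_t)-H_s(\theta_{t-1})$ over $3^sB$ new requests.
   - Set $v_t=\sum_sv_{s,t}$ and $\theta_{t+1}=\theta_t-\eta v_t$.

**Output:** a uniform choice $\tilde\theta$ among $\theta_1,\dots,\theta_T$, or $\theta_1$ if a pool runs out.

---

**(1) Pooling.** The most visited nodes have large pools, yet by symmetry they form a uniform sample of $\mathcal V$. We train on these nodes.

Each *request* draws an independent uniform label from $\{1,\dots,N\}$. The $r$th distinct label to appear is assigned to the node of rank $r$. The request returns its label's node $i$ and the next unused neighbors $j_0,j_1,\dots$ from the pool of $i$. A request at level $s$ takes $1+q4^{-s}$ neighbors.

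**(2) Debiased aggregation.** At level $0$ we estimate $\nabla f_i(\bar g_i(\theta))$ from $g_{j_1}(\theta),\dots,g_{j_q}(\theta)$. Let

$$k=\big\lfloor\min\{q/3,\ (\log B)/(2A)\}\big\rfloor,$$

where $A$ is the constant of Lemma 2. If $k\ge\max\{6,C\}$, let $\widehat\Phi$ be the estimator of that lemma for $\Phi=\nabla f_i$. It is a signed combination of evaluations of $\nabla f_i$ at randomly reweighted and perturbed neighbor averages. Otherwise, reset $k=0$ and let $\widehat\Phi$ be $\nabla f_i$ at the plain average.

**(3) Variance reduction.** Define $d_0=\nabla g_{j_0}^\top\widehat\Phi$, $d_{h+1}=0$, and

$$d_s=\nabla g_{j_0}^\top\,\nabla f_i\Big(\frac{4^s}{q}\sum_{a=1}^{q4^{-s}}g_{j_a}\Big)\qquad(1\le s\le h).$$

The algorithm tracks the means of the differences $H_s=d_s-d_{s+1}$, where both terms use the same request. Each pooled neighbor is evaluated at no more than two iterates, so there are at most $2nm$ neighbor evaluations in total.

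## 4 Theoretical analysis

**Assumption 1.** Each $f_i$ is $L_f$-Lipschitz with a $G_f$-Lipschitz gradient. Each $g_j$ is $L_g$-Lipschitz with a $G_g$-Lipschitz Jacobian. Moreover $F(\theta_1)-\inf F\le\Delta_F$, and for all $i$ and $\theta$,

$$\mathbb E_{j\sim\mathcal N(i)}\|g_j(\theta)-\bar g_i(\theta)\|^2\le\sigma^2 .$$

The Lipschitz conditions are Assumption 1 of [1]. The variance condition is used there implicitly, in their Eq. (83), with $\sigma=2L_g$. Write

$$L_F=L_fG_g+L_g^2G_f,\quad G=L_fL_g,\quad \Lambda=L_gG_f\sigma,\quad \Gamma=L_F\Delta_F+G^2+\Lambda^2 .$$

By the product rule, $\nabla F$ and $d_1,\dots,d_h$ are $L_F$-Lipschitz in $\theta$ and bounded by $G$.

**Remark 1 (Theorem 2 of [1] fails).** Let $m$ be odd. Take a regular complete bipartite graph with features $x_j=\pm1$, balanced on each side. Let $g_j(\theta)=x_j+\theta$, and let every $f_i$ equal a smooth $f$ supported in $[-1/m,1/m]$ with $f'(0)\ne0$.

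At $\theta=0$, every sampled average has modulus at least $1/m$, so every sampled gradient vanishes. LazyGCN never moves, although $F'(0)\neq0$. The error in [1] is in Eq. (31), which multiplies an upper bound by $\eta^2L_F-\eta$. This factor is negative when $\eta<1/L_F$.

To state the correct rate, let

$$\nu=\min\{n,N\},\qquad \ell=\log\nu,\qquad \lambda=\frac nN,\qquad J=1+\frac{\ell}{\log(1+\ell/\lambda)},\qquad M=mJ,$$

and define

$$\Psi(M,\ell)=\frac1M\min\Big\{1,\ \frac{C}{\min\{M,\ell\}}\Big\}.$$

Here $J$ is the order of the largest visit count, so $M$ is an effective fan-out. The function $\Psi$ is nonincreasing and lies between $1/(M\min\{M,\ell\})$ and $1/M$. It changes by a constant factor when its arguments do.

Our bounds match in the range

$$m\le\nu^{1/3},\qquad nm\le N^{1.9}.\tag{1}$$

Since $\log(1+x)\ge x/(1+x)$, we have

$$J\le1+\lambda+\ell,\qquad\text{and hence } M\le3\nu^{0.9}\text{ under (1)}.\tag{2}$$

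We first state the limit that applies to every method.

**Theorem 1.** *Suppose (1) holds and $\nu$ exceeds an absolute constant. For every lazy method there is an $N$-node instance satisfying Assumption 1, with scalar $\theta$ and affine $g_j$, on which*

$$\mathbb E\|\nabla F(\tilde\theta)\|^2\gtrsim\min\{\Lambda^2,\,G^2,\,L_g^2G_f\Delta_F\}\;\Psi(M,\ell).$$

As $N\to\infty$ with $n$ fixed, $M\to m$. Hence no guarantee that is independent of $N$ can tend to zero at a fixed fan-out.

### 4.1 Convergence analysis for PoolGCN

The first lemma shows that many nodes reach the effective fan-out.

**Lemma 1.** *Call a node heavy if it has at least $J/200$ visits. If $\nu$ exceeds an absolute constant, then with probability at least $1-\nu^{-2}$:*

- *all nodes are heavy, when $\lambda\ge24\ell$;*
- *at least $\nu^{0.9}$ nodes are heavy, when $\lambda<24\ell$.*

The second lemma reduces the squared bias of aggregation by a factor of order $k/C$, without any further smoothness.

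**Lemma 2.** *There is an absolute constant $A\ge1$ with the following property. Let $\max\{6,C\}\le k\le q/3$ be an integer. Let $X_1,\dots,X_q\in\mathbb R^C$ be i.i.d. with mean $\mu$ and $\mathbb E\|X_1-\mu\|^2\le\sigma^2$. For every $G_f$-Lipschitz $\Phi:\mathbb R^C\to\mathbb R^C$, the estimator $\widehat\Phi$ in Eq. (5) satisfies*

$$\|\mathbb E\widehat\Phi-\Phi(\mu)\|^2\le\frac{AC\,G_f^2\sigma^2}{qk},\qquad \mathbb E\|\widehat\Phi-\Phi(\mu)\|^2\le\frac{e^{Ak}G_f^2\sigma^2}{q}.$$

Call the requests *ideal* if they are independent, each consisting of a uniform node and independent uniform neighbors of it.

**Proposition 1.** *Algorithm 1 makes at most $3q^2B^2$ requests. They take at most $2q$ neighbors each and at most $16q^2B^2$ neighbors in total. With ideal requests,*

$$\mathbb E\|\nabla F(\tilde\theta)\|^2\lesssim\Gamma\,\Psi(q,1+\log B).$$

These results give our main theorem.

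**Theorem 2.** *Under Assumption 1, with the parameters chosen in Appendix B, PoolGCN has the following guarantees on every graph.*

*(i) If (1) holds, then*

$$\mathbb E\|\nabla F(\tilde\theta)\|^2\lesssim\Gamma\,\Psi(M,\ell).$$

*(ii) If $n\ge24N\log(nm)$, then*

$$\mathbb E\|\nabla F(\tilde\theta)\|^2\lesssim\Gamma\Big(\frac1{\sqrt{nm}}+\frac{N\log(nm)}{nm}\Big).$$

For fixed constants in Assumption 1, Theorems 1 and 2(i) identify the minimax rate as $\Psi(M,\ell)$ throughout (1). For instance, when also $n\ge N\log N$, the rate is

$$\Theta\Big(\frac{N}{KSm}\,\min\Big\{1,\frac{C}{\log N}\Big\}\Big).$$

Part (ii) gives a square-root rate of the kind asserted in [1], measured in sampled neighbors and valid even for $m=1$. The graph size enters only through a term that decays faster.

## 5 Conclusion

We determined the best convergence rate of lazy sampling on a finite graph, within the range (1). It is governed by the largest number of times the sampler returns to a node, with an additional gain from debiasing.

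The results have several limits.

- Like the analysis in [1], they concern one aggregation layer.
- PoolGCN stores neighbor indices across rounds. Its constants are large, and we have not tested it experimentally.
- The lower bound uses irregular graphs and relies on the roots being drawn uniformly. A sampler that can be directed to chosen nodes escapes it.
- We have no matching bounds outside (1). For constant $m$ and $n\gg N^4$, the bound of [9] is smaller than Theorem 2(ii).

# Supplementary Material

**Organization.** Appendices A and B prove Theorems 1 and 2. Appendix C constructs the signed weights behind Lemma 2.

We use two standard Chernoff bounds. If $U$ is a sum of independent $[0,1]$-valued variables with $\mathbb EU=x$, then for $u>0$ and $0<\epsilon<1$,

$$\mathbb P(U\ge u)\le(ex/u)^u,\qquad \mathbb P(U\le(1-\epsilon)x)\le e^{-\epsilon^2x/2}.\tag{3}$$

## A Proof of Theorem 1

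We build two random graphs that produce almost the same records but have no common near-stationary point. They are based on the following lemma.

**Lemma 3.** *Let $1\le c\le k\le M'$ be integers, and set*

$$\mathcal X=\{\pm\sigma e_1,\dots,\pm\sigma e_c\},\qquad \varrho=\frac{\sigma}{96}\sqrt{\frac c{kM'}}.$$

*There are finitely many distributions $P_t$ on $\mathcal X$, with means $\mu_t$, and priors $\pi_+,\pi_-$ on $t$ with disjoint supports, such that:*

1. *each $P_t$ gives every point of $\mathcal X$ mass at least $3/(8c)$;*
2. *the means $\mu_t$ are at mutual distance at least $2\varrho$;*
3. *the mixtures $\int P_t^{\otimes M'}d\pi_\pm(t)$ are within $2^{-k}$ in total variation, and are equal if $k=M'$.*

Replace $\sigma$ by $\min\{\sigma,L_f/G_f,\sqrt{\Delta_F/G_f}\}$. Apply Lemma 3 with

$$M'=\lceil16M\rceil,\qquad k=\min\{M',\lceil3\log_2\nu\rceil\},\qquad c=\min\{C,k\}.$$

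The mixtures are then within $\nu^{-3}$, and $\varrho^2\gtrsim\sigma^2\Psi(M,\ell)$. It therefore suffices to prove a lower bound of order $(L_gG_f\varrho)^2$. Below, $o(1)$ refers to $\nu\to\infty$, uniformly under (1).

**The graph.** Let $D=\lceil\nu^{0.95}\rceil$ and $N_1=\lfloor N/3\rfloor$. By (2),

$$c^2D/N=o(1),\qquad \sigma/\sqrt D=o(\varrho).\tag{4}$$

There are $N_1$ *left* nodes and $2cD$ *right* nodes $(s,x)\in\{1,\dots,D\}\times\mathcal X$. The remaining nodes, at least $N_1$ in number, form a cycle.

Under hypothesis $\pm$, each left node $i$ independently draws $t_i\sim\pi_\pm$, and then i.i.d. entries $x_{i,1},\dots,x_{i,D}\sim P_{t_i}$ with average $\bar x_i$. It is joined to the right nodes $(s,x_{i,s})$, for $s=1,\dots,D$.

Call the outcome *good* if every right node has degree at least $N_1/(4c)$ and

$$\frac1{N_1}\sum_i\|\bar x_i-\mu_{t_i}\|\le\frac\varrho{24}.$$

Each right degree is binomial with mean at least $3N_1/(8c)$, and $\mathbb E\|\bar x_i-\mu_{t_i}\|\le\sigma/\sqrt D$. By (3), (4) and Markov's inequality, the outcome is good with probability $1-o(1)$.

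**The functions.** Set $\theta_1=0$. Let $g_j(\theta)=x+L_g\theta e_1$ for a right node $j=(s,x)$, and $g_j(\theta)=L_g\theta e_1$ for every other node. Put $\alpha=G_f\varrho/8$ and

$$b(u)=\alpha u_1\big(1-\|u\|^2/\varrho^2\big)_+^2 .$$

For $y=\|u\|^2/\varrho^2<1$, differentiation gives

$$\|\nabla b\|\le\alpha(1-y)\max\{1-y,|1-5y|\}\le\alpha,\qquad \|\nabla^2b\|\le\frac\alpha\varrho\big(12\sqrt y-4y^{3/2}\big)\le G_f .$$

Every left node has the loss

$$f=\sum_{t\in\operatorname{supp}\pi_+}b(\cdot-\mu_t)-\sum_{t\in\operatorname{supp}\pi_-}b(\cdot-\mu_t).$$

The supports of the summands have disjoint interiors, and their gradients vanish on the boundaries. Hence $f$ is $\alpha$-Lipschitz with a $G_f$-Lipschitz gradient.

Exactly $N_1$ cycle nodes have the loss $f^\circ(u_1)$, where $f^\circ(0)=0$ and $(f^\circ)'(v)$ is $2\alpha v/\varrho$ clipped to $[-2\alpha,2\alpha]$. All other losses are zero.

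Assumption 1 holds on good outcomes, since $2\alpha\le L_f$ and $F(0)-\inf F\le2\alpha\varrho\le\Delta_F$. None of the functions depends on the hypothesis or on the edges.

**Separation.** With $v=L_g\theta$,

$$F'(\theta)=\frac{L_gN_1}{N}\Big[(f^\circ)'(v)+\frac1{N_1}\sum_i\partial_1f(\bar x_i+ve_1)\Big].$$

If $|v|>\varrho$, the bracket has modulus at least $\alpha$. If $w=|v|/\varrho\le1$, then on a good outcome the bracket is within $G_f\varrho/24=\alpha/3$ of $(f^\circ)'(v)\pm\partial_1b(ve_1)$. The larger of the moduli of these two numbers is

$$\alpha\big(2w+(1-w^2)|1-5w^2|\big)\ge2\alpha/3 .$$

This inequality is clear for $w\ge1/3$. For $w\le1/3$ it follows from $2w+1-6w^2\ge1$.

Since $N_1\ge N/4$, there is a fixed partition $\mathbb R=\Theta_+\cup\Theta_-$ such that $|F'|\ge L_g\alpha/12$ on $\Theta_\pm$, for every good outcome of hypothesis $\pm$.

**Indistinguishability.** We simulate the sampler from $m+1$ independent lists, each of $n$ i.i.d. uniform left nodes.

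- When a root is to be a left node, take it from the first list. For each neighbor, choose a uniform $s$ and read $x_{i,s}$.
- When a root is a right node $(s,x)$, produce each neighbor by rejection. Take successive unused entries $i$ of the other $m$ lists, reading $x_{i,s}$ until it equals $x$.
- Roots on the cycle require no reading.

We run the method on the simulated records. The simulation aborts, with output $0$, if the lists run out or if some list contains a node more than $8J$ times. On a good outcome it can be coupled to agree with the true sampler unless it aborts.

Aborting is unlikely. On a good outcome, the expected number of rejection trials is at most $n\cdot(2cD/N)\cdot m\cdot4c$. This is $o(nm)$ by (4), so the lists run out with probability $o(1)$. Next, for $U\sim\mathrm{Bin}(n,1/N_1)$,

$$\mathbb P(U\ge7J)\le(1+\ell/\lambda)^{-7J}\,\mathbb E(1+\ell/\lambda)^U\le e^{-7\ell+4\ell}=\nu^{-3}.$$

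Take a union bound over nodes or over list positions, whichever are fewer. It shows that a given list has a multiplicity above $7J+1\le8J$ with probability at most $\nu^{-2}$. There are at most $\nu$ lists.

The lists contain at most $\min\{N,(m+1)n\}\le\nu^2$ distinct nodes, and at most $16mJ\le M'$ entries of each node are read. Given $t_i$, the unread entries of node $i$ are i.i.d. So, given the lists, the simulation can be run from $M'$ draws of $P_{t_i}$ for each listed node. Its output laws under the two hypotheses are therefore within $\nu^2\cdot\nu^{-3}=1/\nu$ in total variation.

It follows that, for one of the two signs, the simulated output lies in $\Theta_\pm$ with probability at least $1/2-o(1)$ under hypothesis $\pm$. Discard bad outcomes and aborted runs, and average over outcomes. This yields one good graph on which the true output lies in $\Theta_\pm$ with probability at least $1/3$. On that graph,

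$$\mathbb E|F'(\tilde\theta)|^2\ge L_g^2\alpha^2/432.\qquad\square$$

### A.1 Proof of Lemma 3

Let $r=\frac14\sqrt{k/M'}$. For $t\in[-r,r]^c$, set $P_t(\pm\sigma e_l)=(1\pm t_l)/(2c)$. Then $\mu_t=\sigma t/c$, and property 1 holds because $r\le1/4$.

Let $\mathcal T$ be a maximal $\rho$-separated subset of the cube, where $\rho=rc^{3/2}/(12k)$. Property 2 holds because $\sigma\rho/c=2\varrho$.

The $\rho$-balls around $\mathcal T$ cover the cube, and the unit ball has volume at most $(2\pi e/c)^{c/2}$. Therefore

$$|\mathcal T|\ge\Big(\frac{2r\sqrt c}{\rho\sqrt{2\pi e}}\Big)^c>\Big(\frac{2ek}{c}\Big)^c\ge\binom{k+c}{c}.$$

The last quantity is the dimension of the space of polynomials of degree at most $k$ in $t$. Hence some nonzero signed measure on $\mathcal T$ annihilates all these polynomials. Its positive and negative parts have equal mass. Normalize them to obtain $\pi_\pm$.

Let $\xi_t(\pm\sigma e_l)=\pm t_l$. The density of $P_t^{\otimes M'}$ with respect to $P_0^{\otimes M'}$ is

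$$\sum_{I\subseteq\{1,\dots,M'\}}\ \prod_{j\in I}\xi_t(x_j).$$

The terms with $|I|\le k$ have equal integrals under the two priors. The remaining terms are orthogonal in $L^2(P_0^{\otimes M'})$, and their sum has squared norm at most

$$\sum_{j>k}\binom{M'}{j}r^{2j}\le\sum_{j>k}(e/16)^j\le4^{-k}.$$

There are no such terms when $k=M'$. Property 3 follows from the Cauchy–Schwarz inequality. $\square$

## B Proof of Theorem 2

Give each node an infinite i.i.d. sequence of uniform neighbors, independent of the roots, and regard its pool as an initial segment. By symmetry, the ranking is a uniform permutation of $\mathcal V$. Hence the nodes assigned to the i.i.d. labels are i.i.d. uniform, and requests served from the infinite sequences are ideal.

The actual run agrees with this ideal run unless a pool runs out. Since $\|\nabla F\|\le G$, Proposition 1 gives

$$\mathbb E\|\nabla F(\tilde\theta)\|^2\lesssim\Gamma\,\Psi(q,1+\log B)+G^2\,\mathbb P(\text{a pool runs out}).$$

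Let $U$ be the number of neighbors requested under a fixed label, divided by $2q$. The request sizes are deterministic. So $U$ is a sum of independent $[0,1]$-valued variables, with mean at most $x=8qB^2/N$.

**Part (i).** If $M$ is at most an absolute constant, we output $\theta_1$, which already satisfies the claim. Otherwise $\nu$ is also large, by (2). Take $B=\lceil\nu^{0.02}\rceil$, and let $q$ be the largest power of $4$ that is at most $M/20000$.

By (2), $x\le\nu^{0.94}/N\le N^{-0.06}$. Then (3) gives $\mathbb P(U\ge50)\le N^{-3}$. With probability at least $1-N^{-2}$, every label therefore requests at most $100q\le M/200$ neighbors, which any heavy node can supply.

On the event of Lemma 1, all assigned nodes are heavy. This is immediate if $\lambda\ge24\ell$. Otherwise $q\le\nu^{1/3}(1+25\ell)$, so there are at most $3q^2B^2\le\nu^{0.9}$ requests.

A pool thus runs out with probability at most $2\nu^{-2}\lesssim\Psi(M,\ell)$. Finally, $\Psi(q,1+\log B)\lesssim\Psi(M,\ell)$.

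**Part (ii).** Take $B=1$, and let $q$ be the largest power of $4$ that is at most

$$\frac1{16}\min\Big\{\sqrt{nm},\ \frac{m\lambda}{\log(nm)}\Big\}.$$

If this quantity is below $4$, we output $\theta_1$, which satisfies the claim.

By (3), every pool has at least $m\lambda/2$ entries, except with probability $Ne^{-\lambda/8}\le(nm)^{-2}$. Put $u=m\lambda/(4q)\ge4\log(nm)$. Then $ex/u=32eq^2/(nm)\le1/e$, so $\mathbb P(U\ge u)\le(nm)^{-4}$.

A union bound over labels shows that a pool runs out with probability at most $2(nm)^{-2}$. The claim follows from $\Psi(q,1)=1/q$. $\square$

### B.1 Proof of Lemma 1

If $\lambda\ge24\ell$, then $\nu=N$ and $J\le2\lambda$. By (3), all nodes have at least $\lambda/2\ge J/4$ visits, except with probability $Ne^{-\lambda/8}\le N^{-2}$.

Otherwise, let $j=\lfloor(J-1)/100\rfloor$. Then $j+1\ge J/200$, and $4j\le\ell$ by (2). Consider the first $\mathrm{Poisson}(n/2)$ roots of an infinite i.i.d. sequence. Their number exceeds $n$ with probability at most $e^{-n/6}$. Their visit counts are independent $\mathrm{Poisson}(\lambda/2)$ variables.

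Each count dominates a sum of independent Poisson variables, one with mean $\lambda/4$ and $j$ with mean $\lambda/(4j)$. Since $1-e^{-y}\ge y/(1+y)$, all of these are positive with probability at least

$$\frac\lambda{4+\lambda}\Big(1+\frac{4j}\lambda\Big)^{-j}\ge\frac{\nu}{5N}\Big(1+\frac\ell\lambda\Big)^{-(J-1)/100}=\frac{\nu^{0.99}}{5N}.$$

By (3), at least $\nu^{0.99}/10$ nodes have $j+1$ or more visits, except with probability $e^{-\nu^{0.99}/40}$. This proves the claim for large $\nu$. $\square$

### B.2 Proof of Proposition 1

Since $2^h$ divides $T$, level $s$ makes at most $TB\big((5/2)^s+3^s\big)\le2\cdot3^sTB$ requests. Each takes at most $2q4^{-s}$ neighbors. Summing over $s$ gives the stated counts.

**Bias and second moments.** The sum $\sum_sH_s$ telescopes to $d_0$. Given $i$, the Jacobian $\nabla g_{j_0}$ is independent of $\widehat\Phi$ and has mean $\nabla\bar g_i$. Hence, for every $\theta$,

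$$\|\mathbb Ed_0-\nabla F\|^2\le\delta^2,\qquad \delta^2=\begin{cases}AC\Lambda^2/(qk),&k>0,\\ \Lambda^2/q,&k=0.\end{cases}$$

In both cases $\mathbb E\|H_0\|^2\le2\Lambda^2(e^{Ak}+4)/q$.

An average of $p$ embeddings and the average of its first quarter differ by at most $3\sigma^2/p$ in mean square. Also $\|H_h\|\le G$. With $V=3\Lambda^2+G^2$, we get $\mathbb E\|H_s\|^2\le4^sV/q$ for $1\le s\le h$. These $H_s$ are $2L_F$-Lipschitz.

**Tracking error.** Let $\varepsilon_t=v_t-(\mathbb Ed_0)(\theta_t)$. It is the sum, over all levels, of the centered batch means since that level's last restart. Each batch is fresh, so these terms are orthogonal in $L^2$.

Level $0$ restarts at every step. At level $s\ge1$, a restart has variance at most $(4/5)^sV/(qB)$. An update at time $t$ has variance at most $4L_F^2\eta^2\,\mathbb E\|v_{t-1}\|^2/3^s$, and it affects at most $2^s$ steps. Summing the geometric series gives

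$$\sum_{t\le T}\mathbb E\|\varepsilon_t\|^2\le T\,\frac{2\Lambda^2(e^{Ak}+4)+4V}{qB}+8L_F^2\eta^2\sum_{t\le T}\mathbb E\|v_t\|^2 .$$

**Descent.** Smoothness of $F$ gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac\eta2\|\nabla F(\theta_t)\|^2-\frac\eta2(1-L_F\eta)\|v_t\|^2+\eta\|\varepsilon_t\|^2+\eta\delta^2 .$$

Sum over $t$ and take expectations. The terms in $\|v_t\|^2$ can be dropped, because $16L_F^2\eta^2\le1-L_F\eta$. We obtain

$$\mathbb E\|\nabla F(\tilde\theta)\|^2\le2\delta^2+\frac{10L_F\Delta_F+4\Lambda^2(e^{Ak}+4)+8V}{qB}.$$

Since $e^{Ak}\le\sqrt B$, the fraction is $\lesssim\Gamma/(q\sqrt B)\lesssim\Gamma\,\Psi(q,1+\log B)$.

If $k>0$, then $k\ge C$ and $k\gtrsim\min\{q,1+\log B\}$. If $k=0$, then $\min\{q,1+\log B\}\lesssim C$. In either case $\delta^2\lesssim\Lambda^2\Psi(q,1+\log B)$. $\square$

### B.3 Proof of Lemma 2

The estimator will be linear in $\Phi$, so assume $G_f=1$. Form $2k+1$ disjoint blocks, each of $\lfloor q/(2k+1)\rfloor\ge q/(6k)$ samples. The block means are i.i.d., with mean $\mu$ and variance at most $\tau^2=6k\sigma^2/q$. Let $\bar X$ be their average.

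Put $R=\lceil\log_2k\rceil\le k/2$ and $\beta_r=2^r\tau/k$, so that $2\tau\le\beta_{R+1}\le4\tau$. For $1\le r\le R$, let $(\overline W_r,Y_r)$ be the pair that Lemma 5 builds from the block means, with $a=r$ and $\beta=\beta_r$. With an independent standard Gaussian $Z\in\mathbb R^C$, define

$$\widehat\Phi=\Phi(\bar X+\beta_{R+1}Z)+\sum_{r=1}^R\overline W_r\big[\Phi(Y_r)-\Phi(Y_r+\sqrt3\,\beta_rZ)\big].\tag{5}$$

**Bias.** Write $\Phi_\beta(x)=\mathbb E\Phi(x+\beta Z)$. Its derivative in direction $v$ is $\beta^{-1}\mathbb E[\Phi(x+\beta Z)\langle Z,v\rangle]$, so its Jacobian is $\beta^{-1}$-Lipschitz. The mean of the first term of (5) therefore differs from $\Phi_{\beta_{R+1}}(\mu)$ by at most $\tau^2/(2k\beta_{R+1})\le\tau/k$.

Let $\psi_r=\Phi-\Phi_{\sqrt3\beta_r}$. It is bounded by $\sqrt{3C}\beta_r$, and

$$\mathbb E\psi_r(\mu+\beta_rZ)=\Phi_{\beta_r}(\mu)-\Phi_{\beta_{r+1}}(\mu).$$

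The $r$th summand of (5) has mean $\mathbb E[\overline W_r\psi_r(Y_r)]$. Apply Lemma 5, telescope, and use $\|\Phi_{\beta_1}(\mu)-\Phi(\mu)\|\le\sqrt C\beta_1$. This gives

$$\|\mathbb E\widehat\Phi-\Phi(\mu)\|\le\frac\tau k\Big(1+2\sqrt C+\sqrt{3C}\sum_{r\ge1}2^r\big(3e^{-r}+6r4^{-r}\big)\Big)\lesssim\frac{\sqrt C\,\tau}k .$$

Squaring proves the first bound.

**Second moment.** We have $|\overline W_r|\le(81e)^k$ and $\sum_{r\le R+1}\beta_r\le8\tau$. Hence

$$\|\widehat\Phi-\Phi(\mu)\|\lesssim\|\bar X-\mu\|+(81e)^k\tau\|Z\|.$$

Since $\mathbb E\|Z\|^2=C\le k$, the second bound holds for a large enough absolute constant $A$. $\square$

## C Useful lemmas

The first lemma makes $k$ samples, with signed weights, imitate an average of about $k^2$ samples.

**Lemma 4.** *Let $0<a\le k/2$. There is a real random vector $(W,w_1,\dots,w_k)$, with $|W|\le e^a9^k$, that has the following property. For any i.i.d. square-integrable real $\xi_1,\dots,\xi_k$ independent of it, the number $\chi=\mathbb E\big[We^{\mathrm i\sum_jw_j\xi_j}\big]$ satisfies*

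$$|\chi|\le2,\qquad |\chi-e^{\mathrm i\mathbb E\xi_1}|\le e^{-a}+2ak^{-2}\,\mathbb E\xi_1^2 .$$

The second lemma turns this into a statement about bounded functions, with no dependence on the dimension.

**Lemma 5.** *Let $0<a\le k/2$ and $\beta>0$. Let $X_0,\dots,X_{2k}\in\mathbb R^C$ be i.i.d. with mean $\mu$ and $\mathbb E\|X_0-\mu\|^2\le\tau^2$. From these samples and independent randomness one can form a pair $(\overline W,Y)$, with $|\overline W|\le e^{2a}81^k$, such that for every bounded measurable vector-valued $\psi$,*

$$\big\|\mathbb E[\overline W\psi(Y)]-\mathbb E\psi(\mu+\beta Z)\big\|\le\sup\|\psi\|\,\Big(3e^{-a}+\frac{6a\tau^2}{k^2\beta^2}\Big).$$

### C.1 Proof of Lemma 4

Set

$$\zeta=\frac ak,\qquad z_0=\frac{1-\zeta}{1+\zeta},\qquad y=\frac{\xi_1}{k(1-\zeta^2)},\qquad u=\frac{1+\mathrm iy}{1-\mathrm iy}.$$

Since $|u|=1$, the function

$$Q(z)=\exp\Big(-k\,\mathbb E\,\frac{1-zu}{1+zu}\Big)=\sum_{r\ge0}Q_rz^r$$

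is analytic and bounded by $1$ on the open unit disc.

**The value at $z_0$.** We have $\frac{1-z_0u}{1+z_0u}=\frac{\zeta-\mathrm iy}{1-\mathrm i\zeta y}$, and therefore

$$e^aQ(z_0)=\exp\Big(\mathbb E\,\frac{\mathrm i\xi_1}{1-\mathrm i\zeta y}\Big).$$

The exponent has nonpositive real part. It differs from $\mathrm i\mathbb E\xi_1$ by at most $\zeta\,\mathbb E|y\xi_1|\le2ak^{-2}\mathbb E\xi_1^2$. The exponential is bounded by $1$ and is $1$-Lipschitz on the left half-plane. So it suffices to arrange that $|\chi-e^aQ(z_0)|\le e^{-a}$.

**Truncation.** Let $P=\sum_{r<k}(1-z_0^{2(k-r)})z_0^rQ_r$. Then

$$Q(z_0)-P=z_0^k\sum_{r\ge0}z_0^{|r-k|}Q_r .$$

For $\rho<1$, integrate $e^{-\mathrm ikt}Q(\rho e^{\mathrm it})$ against the Poisson kernel $\frac1{2\pi}\sum_{j\in\mathbb Z}z_0^{|j|}e^{\mathrm ijt}$, which is a probability density on $[0,2\pi]$. The result is $\sum_rz_0^{|r-k|}\rho^rQ_r$, so this sum has modulus at most $1$. Letting $\rho\to1$ gives

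$$|Q(z_0)-P|\le z_0^k\le e^{-2a}.$$

It remains to construct weights with $\chi=e^aP$.

**The weights.** Draw $\kappa\sim\mathrm{Poisson}(k)$. Independently for each $j\le\kappa$, draw:

- $l_j\ge1$ with $\mathbb P(l_j=l)=2\cdot3^{-l}$;
- $b_j\sim\mathrm{Bin}(l_j,2/3)$;
- $E_j$, a sum of $b_j$ independent standard exponential variables.

Put $w_j=E_j/(k(1-\zeta^2))$ for $j\le\kappa$, and $w_j=0$ for $j>\kappa$.

Since $u=2/(1-\mathrm iy)-1$, the binomial theorem gives, for one such draw,

$$2(-1)^{l-1}\mathbb Eu^l=9^l\,\mathbb E\big[\mathbf 1\{l_j=l\}(-1)^{b_j+1}e^{\mathrm iw_j\xi_j}\big].$$

Also $Q(z)=e^{-k}\exp\big(k\sum_{l\ge1}2(-1)^{l-1}z^l\,\mathbb Eu^l\big)$. Let $\bar r=\sum_{j\le\kappa}l_j$, and note that $\bar r\ge\kappa$. Expanding the exponential shows that, for $r<k$,

$$Q_r=9^r\,\mathbb E\Big[\mathbf 1\{\bar r=r\}\prod_{j\le\kappa}(-1)^{b_j+1}e^{\mathrm iw_j\xi_j}\Big].$$

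Hence $\chi=e^aP$ for

$$W=\mathbf 1\{\bar r<k\}\;e^a(9z_0)^{\bar r}\big(1-z_0^{2(k-\bar r)}\big)\prod_{j\le\kappa}(-1)^{b_j+1}.\qquad\square$$

### C.2 Proof of Lemma 5

Take independent copies $(W,w)$ and $(W',w')$ of the vector in Lemma 4. Define

$$U=X_0+\sum_{j=1}^kw_j(X_j-X_0),\qquad U'=X_0+\sum_{j=1}^kw'_j(X_{k+j}-X_0).$$

With an independent standard Gaussian $Z'$, let

$$\overline W=WW'e^{-\|U-U'\|^2/(8\beta^2)},\qquad Y=\tfrac12(U+U')+\beta Z'.$$

The density $\phi$ of $N(0,\beta^2I)$ satisfies

$$e^{-\|U-U'\|^2/(8\beta^2)}\,\phi\big(x-\tfrac12(U+U')\big)=\sqrt{\phi(x-U)\,\phi(x-U')}.$$

Given $X_0$, the pairs $(W,U)$ and $(W',U')$ are i.i.d. Therefore

$$\mathbb E[\overline W\psi(Y)\mid X_0]=\int\psi\,p^2,\qquad p(x)=\mathbb E\big[W\sqrt{\phi(x-U)}\mid X_0\big].$$

The target is $\int\psi\,p_0^2$, where $p_0(x)=\sqrt{\phi(x-\mu)}$.

Let $\chi(\omega)=\mathbb E[We^{\mathrm i\langle\omega,U\rangle}\mid X_0]$, and let $\omega\sim N(0,I/(4\beta^2))$. Plancherel's theorem gives

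$$\|p\|_2^2=\mathbb E_\omega|\chi(\omega)|^2,\qquad \|p-p_0\|_2^2=\mathbb E_\omega|\chi(\omega)-e^{\mathrm i\langle\omega,\mu\rangle}|^2 .$$

Apply Lemma 4 conditionally on $X_0$, with $\xi_j=\langle\omega,X_j-X_0\rangle$. It gives $\|p\|_2\le2$. Since $(\mathbb E_\omega\langle\omega,x\rangle^4)^{1/2}=\sqrt3\|x\|^2/(4\beta^2)$, it also gives, by Minkowski's inequality,

$$\|p-p_0\|_2\le e^{-a}+\frac{a}{k^2\beta^2}\,\mathbb E\big[\|X_1-X_0\|^2\mid X_0\big].$$

Finally, $\|p^2-p_0^2\|_1\le\|p+p_0\|_2\|p-p_0\|_2\le3\|p-p_0\|_2$. Averaging over $X_0$ and using $\mathbb E\|X_1-X_0\|^2\le2\tau^2$ proves the lemma. $\square$
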